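\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\newcommand{\OPT}{\textup{OPT}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cube}{\{0,1\}^n}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\iprod}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\title{How many sub-problems does decomposition need?\\ Lagrangian duals and error-correcting codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For mixed integer programs (MIPs) whose blocks are coupled by binary variables, we ask how many sub-problems must be solved, in the worst case, to bring the duality gap below a given tolerance. Blocks are treated as black boxes, and the work of choosing the sub-problems is not counted. For every class of bounded, integer-valued block value functions that is closed under pointwise maximum, we show that the answer is a combinatorial dimension of the class, up to polynomial factors. A deterministic Lagrangian method attains it, and no randomized exchange of messages between the blocks does substantially better. For zero gap and arbitrary blocks, the dimension is essentially $2^\kappa$, where $\kappa$ is the largest connectivity between two blocks. For Lipschitz blocks, and for covering blocks with unit-cost coupling variables, it is essentially the size of an optimal list-decodable code. For two blocks of these types, or two unit-cost packing blocks, sub-problems with linear objectives and linear cuts already attain the optimum. In contrast, on two Lipschitz blocks the sub-problems of the classical Lagrangian dual can require more than any fixed power of the optimal number.
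\end{abstract}

\section{Introduction}

Let $Z\ge2$ mixed integer linear sets $\mathcal X^{(1)},\dots,\mathcal X^{(Z)}$ be coupled through $n$ binary variables:
\begin{equation}\label{prob}
\begin{aligned}
\OPT:=\min\ &\sum_{i\in[Z]}\iprod{c^{(i)}}{x^{(i)}}+\iprod{d^{(i)}}{y^{(i)}}\\
\text{s.t. }&(x^{(i)},y^{(i)})\in\mathcal X^{(i)}\quad\forall i\in[Z],\\
&x^{(1)}=\dots=x^{(Z)}\in\cube.
\end{aligned}
\end{equation}
Write $f_i(x)\in\mathbb R\cup\{\infty\}$ for the optimal cost of block $i$ when $x^{(i)}=x$, so that $\OPT=\min_x\sum_if_i(x)$. A block may ignore some coordinates of $x$, so every coupling pattern fits this form.

A decomposition method learns about block $i$ by choosing a \emph{price function} $F_i$ and solving the \emph{sub-problem}
\begin{equation}\label{sub}
\min_{x\in\cube}\ f_i(x)-F_i(x).
\end{equation}
It receives a minimizer $x$ and the value $f_i(x)$, or a report of infeasibility. Side constraints on $x$ are expressed by the price $-\infty$. An \emph{iteration} solves one sub-problem per block. If $\sum_iF_i(x)\ge\gamma$ for all $x$, then $\sum_iF_i(x^{(i)})\ge\gamma$ is a redundant constraint for (\ref{prob}). Dualizing it gives the \emph{Lagrangian bound}
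\begin{equation}\label{bound}
\gamma+\sum_{i\in[Z]}\min_x\big(f_i(x)-F_i(x)\big)\ \le\ \OPT .
\end{equation}

Affine prices give the classical Lagrangian dual, which may leave a gap. Cifuentes, Dey and Xu~\cite{CDX} showed that nonlinear prices remove the gap without losing decomposability. Their M-Lagrangian dual prices monomials, and their V-Lagrangian dual prices vertices of the cube. Both use about $2^n$ multipliers for two blocks. They also bounded the gap for packing and covering problems when only monomials of degree at most $k$ are priced. They asked whether these bounds are tight, and whether easier sub-problems could be used.

The advantage of such duals over dynamic programming is that they give a bound when stopped early. This leads to the question studied here: \emph{How many sub-problems must be solved to obtain a dual bound of prescribed quality, and how complicated must they be?} We prove the following.

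(1.) An optimal Lagrangian method. Consider any class of bounded, integer-valued blocks closed under pointwise maximum, and any tolerance. The worst-case number of iterations equals a shattering dimension, up to polynomial factors. The upper bound is attained by a deterministic method whose output is a bound (\ref{bound}). The lower bound applies to arbitrary randomized communication between the blocks. See Section~\ref{sec:main}.

(2.) Zero duality gap. For arbitrary blocks with a given coupling pattern, the dimension is $2^\kappa$ up to polynomial factors. Here $\kappa$ is the largest number of variables needed to separate two blocks. See Section~\ref{sec:zero}.

(3.) Positive tolerance. For Lipschitz blocks and unit-cost covering blocks, the dimension is essentially the maximum size of a code with list size $Z-1$. In particular, finding the optimal exponent for two Lipschitz blocks is equivalent to finding the optimal rate of binary codes. See Section~\ref{sec:codes}.

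(4.) Easier sub-problems for two blocks. A simple algorithm that adds one linear cut per step is optimal up to polynomial factors for Lipschitz blocks, and for packing and covering with unit costs. For arbitrary costs and fixed $t\le1/2$, it needs $2^{O(t^2\log(1/t)n)}$ sub-problems to reach the ratios that~\cite{CDX} guarantees with $2^{\Theta(t\log(1/t)n)}$ multipliers. Without the cuts, the count for Lipschitz blocks can exceed any fixed power of the optimum. See Section~\ref{sec:two}.

(5.) Tightness. For fixed $Z$ and $k=o(n)$, the two-stage packing and covering bounds of~\cite{CDX} are asymptotically tight. See Section~\ref{sec:tight}.

These results count sub-problems, not running time. We give no efficient way to compute the prices in (1.). The lower bounds, except Theorem~\ref{thm:affine}, use blocks whose descriptions may be exponentially long. All proofs are in the Appendix.

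\emph{Literature Survey.} Exact methods for two-stage problems include the integer L-shaped method~\cite{LL}, dual decomposition with branching~\cite{CS}, scenario decomposition~\cite{Ahmed} and Lagrangian cuts~\cite{ZAS}. Angulo and Dey~\cite{AD} generate the redundant constraints of~\cite{CDX} dynamically and separate several specific families of them. Dey, Molinaro and Xu~\cite{DMX} analyze dual decomposition on random packing instances. Tightness for $k=1$ comes from~\cite{DMW}. Oracle lower bounds for mixed-integer convex optimization appear in~\cite{BJKM}. Codes are used in~\cite{IVX} to bound the approximation of Lipschitz functions by a fixed subspace. We know of no earlier characterization that covers all adaptive decomposition methods at a given tolerance.

Our tools come from other areas. Nisan and Segal~\cite{NS} related communication to prices in auctions. Price queries are related to learning queries in~\cite{BJSZ,LP}, and~\cite{BJSZ} separates linear from nonlinear prices for exact allocation. Communication and learning are linked in~\cite{KLMY}. Our general method is a halving algorithm~\cite{Lit}. Its potential, the number of shattered sets, was used with two labels by Alon, Hanneke, Holzman and Moran~\cite{AHHM}. Shattering with more labels goes back to~\cite{KM}.

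\emph{Notation.} We write $[Z]=\{1,\dots,Z\}$ and identify $x\in\cube$ with its support. Thus $|x|$, $x\cup z$, $x\cap z$ and $x\subseteq z$ have their usual meanings, and $c(x)=\sum_jc_jx_j$. The Hamming distance is $\dist$, the binary entropy is $H$, and $\binom n{\le k}=\sum_{j\le k}\binom nj$. Logarithms are to base $2$.

\section{Decomposition for the two-block problem}\label{sec:two}

\subsection{Three classes and one algorithm}

We define the classes for general $Z$, since they are used again later.
\begin{enumerate}
\item \emph{Lipschitz:} every $f_i$ is finite, and $|f_i(x)-f_i(z)|\le\dist(x,z)$.
\item \emph{Covering:} $f_1=c+q_1$ and $f_i=q_i$ for $i>1$. Here $c\ge0$ is linear and each $q_i:\cube\to[0,\infty]$ is nonincreasing.
\item \emph{Packing:} on a nonempty down-closed set $\mathcal D$, we have $f_Z=-c-r_Z$ and $f_i=-r_i$ for $i<Z$. Here $c\ge0$ is linear and each $r_i:\mathcal D\to[0,\infty)$ is nonincreasing. Outside $\mathcal D$, all $f_i$ are $\infty$.
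\end{enumerate}
The vector $c$ is known, and \emph{unit cost} means $c(x)=|x|$. The last two classes are the value functions of the covering and packing problems of~\cite{CDX}, with relatively complete recourse in the packing case (Lemma~\ref{lem:real}). We have only moved the cost of $x$ into one block.

Now let $Z=2$. In the Lipschitz case, fix an integer $0\le\Delta<n$ and call $x$ \emph{near} $z$ if $\dist(x,z)\le\Delta$. For packing and covering, fix $t\in(0,1]$ and call $x$ \emph{near} $z$ if $c(x\cap z)\ge t\,c(x)$. For fixed $z$, both ``near'' and ``not near'' are single linear inequalities in $x$. Put $c=0$ in the Lipschitz case.

\begin{algo}\label{alg:two}
Start with $R=\emptyset$.
\begin{enumerate}
\item Compute the affine function $h(x)=c(x)+\min_y(f_1(y)-c(y))$.
\item Minimize $f_1$ over the points that are not near any member of $R$. If the minimum is finite, add a minimizer to $R$ and repeat this step.
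\item For each $z\in R$, minimize $\max\{h(x),f_1(z)\}+f_2(x)$ over the points $x$ near $z$. Return the smallest value $L$, with $L=\infty$ if there is none.
\end{enumerate}
\end{algo}

Step~2 resembles scenario decomposition~\cite{Ahmed}, with no-good cuts replaced by cuts of local branching type~\cite{FL}. Step~3 needs one extra continuous variable. The algorithm solves at most $2|R|+2$ sub-problems.

Let $A(n,\Delta)$ be the maximum size of a subset of $\cube$ with pairwise distances \emph{greater than} $\Delta$. Let $B(n,t)$ be the maximum, over $w$, of the size of a family of $w$-subsets of $[n]$ whose pairwise intersections have fewer than $tw$ elements. These are the sizes of optimal binary and constant-weight codes.

\begin{theorem}\label{thm:two}
Algorithm~\ref{alg:two} returns $L\le\OPT$. When finite, $L$ is certified by a Lagrangian bound (\ref{bound}). Moreover:
\begin{enumerate}
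\item For Lipschitz instances, $L\ge\OPT-\Delta$ and $|R|\le A(n,\Delta)$.
\item For covering instances, $L\ge\frac1{2-t}\OPT$. For packing instances, $L\ge\frac{3-2t}{2-t}\OPT$.
\item For packing and covering with unit costs, $|R|\le(n+1)B(n,t)$. With arbitrary costs and $t\le1/2$,
\[
|R|\le\max\left\{\frac1t,\ 2\binom n{\le\lceil12t^2n\rceil}\right\}.
\]
\end{enumerate}
\end{theorem}

The ratios in part~2 are those proved in~\cite{CDX} for monomials of degree at most $tn$. For small $t$, part~3 replaces $tn$ by $O(t^2n)$.

\subsection{Optimality of the algorithm}

Our lower bounds hold in a stronger model than (\ref{sub}). In a \emph{protocol}, block $i$ knows $f_i$ and has unlimited computing power. The blocks share random bits and write messages on a common board. The output is read from the board and must be correct with probability at least $2/3$. The cost is the worst-case number of bits written. A decomposition method becomes a protocol when each block writes down the answers to its sub-problems.

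\begin{theorem}\label{thm:twolower}
Restrict to two-block instances whose finite values are integers in $[-2n,2n]$. A protocol with the guarantee of Theorem~\ref{thm:two} costs $\Omega(A(n,\Delta))$ bits on Lipschitz instances. It costs $\Omega(B(n,t))$ bits on unit-cost covering instances, and likewise on unit-cost packing instances. Hence any decomposition method solves $\Omega(A(n,\Delta)/n)$, respectively $\Omega(B(n,t)/n)$, sub-problems. Also, $B(n,t)\ge2^{t\lfloor tn/6\rfloor}$.
\end{theorem}

On these classes, no choice of nonlinear prices improves on the worst case of Algorithm~\ref{alg:two} by more than a factor $O(n^2)$.

\subsection{Classical sub-problems are not enough}

The cuts in Algorithm~\ref{alg:two} cannot be dispensed with.

\begin{theorem}\label{thm:affine}
Let $q\ge2$ and $m\ge1$ be integers, $n=4q^2m$ and $\Delta=n/2-6m-1$. Suppose a randomized method uses only affine prices and, on every two-block Lipschitz instance, returns $L$ with $\OPT-\Delta\le L\le\OPT$ with probability at least $2/3$. Then it solves at least
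\[
\tfrac13\exp\big(n/(4q^3)\big)
\]
sub-problems in the worst case, even on blocks with $O(n)$ variables and constraints. For fixed $q$, Algorithm~\ref{alg:two} solves at most $2^{(H(5/q^4)+o(1))n}$.
\end{theorem}

Since $H(5/q^4)=O(q^{-4}\log q)$, the ratio of the two exponents is unbounded as $q$ grows.

\begin{remark}
Large multipliers fix variables, so Theorem~\ref{thm:affine} also covers branching on variables. If a price is affine except at $s$ vertices, the cube splits into at most $ns+1$ faces on which it is affine (compare~\cite{AADK}). Thus $T$ iterations of scenario decomposition, or of the sub-gradient method for the V-Lagrangian dual started at zero, reduce to $O(nT^2)$ affine sub-problems. These methods therefore also exceed any fixed power of the optimal count.
\end{remark}

\section{Decomposition for general MIPs}\label{sec:general}

\subsection{An optimal Lagrangian method}\label{sec:main}

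Fix an integer $\Phi\ge1$. An \emph{instance} is now a tuple $f=(f_1,\dots,f_Z)$ with values in $\{-\Phi,\dots,\Phi\}\cup\{\infty\}$. A \emph{class} $\cC$ is a set of instances, known to the method. It is \emph{max-closed} if $\cC=\cF_1\times\dots\times\cF_Z$ and each $\cF_i$ is closed under pointwise maximum. The three classes of Section~\ref{sec:two} are max-closed once $c$ and $\mathcal D$ are fixed. They remain so if block $i$ must depend only on prescribed coordinates. Put
\[
\ell=n+Z\lceil\log(2Z\Phi+2)\rceil .
\]

A \emph{tolerance} is a nondecreasing function $g:\mathbb R\to\mathbb R$ with $g(a)\ge a$, extended by $g(\infty)=\infty$. A bound $L$ is \emph{adequate} if $L\le\OPT\le g(L)$. Zero gap corresponds to $g(a)=a$, and additive error to $g(a)=a+\Delta$. A ratio $\alpha\ge1$ corresponds to $g(a)=\max\{a,\alpha a\}$ for covering and to $g(a)=\max\{a,a/\alpha\}$ for packing.

\begin{definition}
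Let $a\in[-Z\Phi,Z\Phi]$ be an integer. A \emph{candidate} at level $a$ is a pair $u=(x,p)\in\cube\times\mathbb Z^Z$ with all $p_i\ge-\Phi$ and $\sum_ip_i\le a$. Block $i$ \emph{accepts} $u$ if $f_i(x)\le p_i$.
\end{definition}

Thus $\OPT\le a$ exactly when some candidate is accepted by every block.

\begin{definition}
A set $\cH$ of instances \emph{shatters} a set $T$ of candidates if, for every coloring $\chi:T\to[Z]$, there is an instance in $\cH$ in which each $u\in T$ is accepted by block $\chi(u)$. Let
\[
\cH_a=\{f\in\cC:\OPT(f)>g(a)\}.
\]
The \emph{dimension} $D=D(\cC,g)$ is the largest size, over all $a$, of a set of level-$a$ candidates shattered by $\cH_a$. It is $0$ if there is no such set.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\cC$ be a class, $g$ a tolerance and $D=D(\cC,g)$.
\begin{enumerate}
\item There is a deterministic method that, on every instance of $\cC$, finds an adequate Lagrangian bound (\ref{bound}) or proves infeasibility within $2\ell(Z\ell D+1)$ iterations.
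\item If $\cC$ is max-closed, every protocol that finds an adequate bound on $\cC$ costs $\Omega(D/Z)$ bits. Hence every decomposition method, randomized or not, needs $\Omega(D/(Z^2\ell))$ iterations.
\end{enumerate}
The implied constants are absolute.
\end{theorem}

So Lagrangian decomposition is universal on max-closed classes. Whatever bound a randomized protocol guarantees with $b$ bits, a deterministic Lagrangian method guarantees with $O(Z^2\ell^2(b+1))$ iterations.

The method assigns each candidate to blocks that are expected to reject it, and converts this assignment into prices. Either the prices prove $\OPT>a$, or a sub-problem exposes a wrong assignment. The assignment is chosen so that each such mistake destroys at least a $1/Z$ fraction of the sets that are still shattered.

\subsection{Zero duality gap}\label{sec:zero}

Fix sets $Q_1,\dots,Q_Z\subseteq[n]$. For $I\subseteq[Z]$, let $\partial(I)$ be the set of variables that lie both in some $Q_i$ with $i\in I$ and in some $Q_j$ with $j\notin I$. Define
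\[
\kappa=\max_{i\ne j}\ \min\{|\partial(I)|: i\in I,\ j\notin I\}.
\]

\begin{theorem}\label{thm:zero}
Let $\cC$ consist of all instances in which each $f_i$ depends only on the coordinates in $Q_i$, and let $g(a)=a$. Then $2^\kappa\le D\le O(Z^2\ell\,2^\kappa)$.
\end{theorem}

If the $Q_i$ are the bags of a tree decomposition, then $\kappa$ is the size of the largest intersection of adjacent bags. The number of multipliers in the exact dual of~\cite{CDX} is then unavoidable as an iteration count, up to polynomial factors. For patterns with cycles, $\kappa$ can be far smaller than the treewidth.

\subsection{Positive tolerance and list-decodable codes}\label{sec:codes}

Let $A_Z(n,\Delta)$ be the maximum size of a set $C\subseteq\cube$ such that
\[
\sum_{j\in[Z]}\dist(y,x^j)>\Delta\quad\text{for all }y\in\cube\text{ and all distinct }x^1,\dots,x^Z\in C.
\]
These are the average-radius list-decodable codes with list size $Z-1$; see~\cite{GN}. Let $B_Z(n,\alpha)$ be the maximum, over $w$, of the size of a family of $w$-subsets of $[n]$ in which any $Z$ distinct members have a union larger than $\alpha w$. Note that $A_2(n,\Delta)=A(n,\Delta)$ and $B_2(n,2-t)=B(n,t)$.

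\begin{theorem}\label{thm:codes}
\begin{enumerate}
\item For the Lipschitz class with integer additive error $\Delta\ge0$ and $\Phi\ge\max\{n,\Delta+1\}$,
\[
A_Z(n,\Delta)\le D\le(Z-1)A_Z(n,\Delta).
\]
\item For the unit-cost covering class with ratio $\alpha\ge1$, $\Phi\ge n$ and each $q_i$ taking values in $\{0,\dots,\Phi-n\}\cup\{\infty\}$,
\[
B_Z(n,\alpha)\le D\le(Z-1)(n+1)B_Z(n,\alpha).
\]
\end{enumerate}
\end{theorem}

For these classes the prices need not be written as tables with $2^n$ entries. As with the V-Lagrangian dual, the size of a sub-problem is comparable to the iteration bound.

\begin{proposition}\label{prop:size}
For the classes of Theorem~\ref{thm:codes}, the method of Theorem~\ref{thm:main} can be run with four times its iteration bound so that each sub-problem is a MIP obtained by adding $\ell^{O(1)}(D+1)$ variables and constraints to one block.
\end{proposition}

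With many scenarios the exponent has a closed form.

\begin{corollary}\label{cor:many}
Fix $\alpha>1$. Let $n,Z\to\infty$ with $\log Z=o(n)$ and $n\le\Phi\le2^{n^{O(1)}}$. The optimal number of iterations for ratio $\alpha$ on the unit-cost covering class is
\[
\left(1+\frac{(\alpha-1)^{\alpha-1}}{\alpha^\alpha}+o(1)\right)^{n}.
\]
\end{corollary}

For example, ratio $2$ costs $(1.25+o(1))^n$ iterations. The same base governs approximate brute-force search~\cite{EKMNS}.

\subsection{Tightness of the hierarchical bounds}\label{sec:tight}

For two-stage problems with $Z$ scenarios and $k=o(n)$, the ratios in~\cite[Corollary~1]{CDX} tend to $Z$ for covering and to $2-1/Z$ for packing. The following result, which allows real values, shows that both limits are exact.

\begin{proposition}\label{prop:tight}
Fix $Z\ge2$ and $\varepsilon>0$. Let $\phi:\cube\to\mathbb R^N$ be arbitrary, with $N=2^{o(n)}$. Let $L_\phi$ be the optimal value of the dual obtained by dualizing $\phi(x^{(1)})=\phi(x^{(i)})$ for all $i$. For large $n$, there is a covering instance with $\OPT>0$ and $\OPT\ge(Z-\varepsilon)L_\phi$. There is also a packing instance with $\OPT<0$ and $L_\phi\le(2-1/Z-\varepsilon)\OPT$. In particular, this holds for the monomials of degree at most $k=o(n)$.
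\end{proposition}

\section{Concluding remarks}

On max-closed classes, the worst-case number of sub-problems is a combinatorial quantity, and Lagrangian bounds attain it up to polynomial factors. For two Lipschitz blocks and error $\delta n$, with $0<\delta<1/2$, its exponent is the optimal rate of binary codes. That rate is unknown, and we do not determine it.

Three questions remain. Can the prices of Theorem~\ref{thm:main} be computed efficiently for natural classes? Do linear cuts in the original space suffice for three or more blocks, as they do for two? What is the exact gap of the M-Lagrangian hierarchy when $k$ is proportional to $n$?

\newpage
\appendix
\noindent{\Large\textbf{Appendix}}

\medskip
We first record that the abstract classes come from MIPs.

\begin{lemma}\label{lem:real}
Every covering or packing instance of Section~\ref{sec:two} with rational data arises from a covering or packing MIP of the form (\ref{prob}).
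\end{lemma}

\begin{proof}
To realize $q_i$, minimize $y\ge0$ subject to one constraint for each $z\in\cube$. If $q_i(z)<\infty$, use $y+q_i(z)\sum_{j\notin z}x_j\ge q_i(z)$. Otherwise use $\sum_{j\notin z}x_j\ge1$. The optimal value is $\max_{z\supseteq x}q_i(z)=q_i(x)$.

To realize $r_i$, put $M=\max r_i$ and maximize $y\ge0$. For $z\in\mathcal D$, use $y+M\sum_{j\in z}x_j\le r_i(z)+M|z|$. For $z\notin\mathcal D$, use $\sum_{j\in z}x_j\le|z|-1$. Every block is feasible exactly on $\mathcal D$, where the optimal value is $\min_{z\subseteq x}r_i(z)=r_i(x)$.
\end{proof}

Conversely, the value functions of bounded packing and covering MIPs have the stated monotonicity because of the signs of their coefficients.

\section{Proof of Theorem~\ref{thm:main}}

\subsection{The upper bound}

Fix a level $a$, and let $U$ be its set of candidates. Each $p_i$ takes at most $2Z\Phi+1$ values, so $|U|+1\le2^\ell$.

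For $\cH\subseteq\cH_a$ and $W\subseteq U$, let $\cS(\cH,W)$ be the family of subsets of $W$ shattered by $\cH$. This family is empty exactly when $\cH$ is empty. Also,
\begin{equation}\label{count}
|\cS(\cH,W)|\le(|U|+1)^D\le2^{\ell D}.
\end{equation}
Let $\cH^{u,i}$ consist of the instances in $\cH$ whose block $i$ accepts $u$. We say that $(u,i)$ \emph{kills} $T\in\cS(\cH,W)$ if $u\in T$ or $\cH^{u,i}$ does not shatter $T$. The sets that are not killed form exactly the family $\cS(\cH^{u,i},W\setminus\{u\})$.

\begin{lemma}\label{lem:kill}
If $\cH\ne\emptyset$, then for every $u\in W$ some pair $(u,i)$ kills at least a $1/Z$ fraction of $\cS(\cH,W)$.
\end{lemma}

\begin{proof}
It suffices to show that
\[
\sum_{i\in[Z]}|\cS(\cH^{u,i},W\setminus\{u\})|\le(Z-1)\,|\cS(\cH,W)|.
\]
Consider a set $T\subseteq W\setminus\{u\}$ that is counted $s\ge1$ times on the left. Then $\cH$ shatters $T$, so $T$ contributes $Z-1$ on the right. This is enough when $s\le Z-1$.

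If $s=Z$, every coloring of $T$ can be realized together with every color of $u$. Hence $\cH$ also shatters $T\cup\{u\}$, and the two sets contribute $2(Z-1)\ge Z$. Different sets $T$ give disjoint pairs $\{T,T\cup\{u\}\}$, so the inequality follows.
\end{proof}

\begin{algo}[Level $a$]\label{alg:level}
Start with $\cH=\cH_a$ and $W=U$. Repeat the following round.
\begin{enumerate}
\item If $\cH=\emptyset$, stop and report failure.
\item Assign each $u\in W$ to every block $i$ such that $(u,i)$ kills at least a $1/Z$ fraction of $\cS(\cH,W)$. Assign each $u\notin W$ to the block recorded for it in step~4. Define
\[
F_i(x)=\max\big(\{-\Phi\}\cup\{p_i+1:(x,p)\text{ is assigned to }i\}\big).
\]
\item Solve the sub-problems (\ref{sub}). If all values are nonnegative, stop and report success. Otherwise $f_i(x)<F_i(x)$ for some block $i$ and its returned point $x$. Choose $u=(x,p)$ assigned to $i$ with $p_i+1=F_i(x)$.
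\item Evaluate every block at $x$. If all blocks accept $u$, stop and report failure. Otherwise record a block that rejects $u$, and replace $(\cH,W)$ by $(\cH^{u,i},W\setminus\{u\})$.
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:level}
Algorithm~\ref{alg:level} uses at most $2(Z\ell D+1)$ iterations. On success it has a Lagrangian bound of at least $a+1$. On failure, $\OPT\le g(a)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:kill}, every candidate is assigned to some block. We claim that $\sum_iF_i(x)\ge a+1$ for all $x$. Otherwise $(x,(F_1(x),\dots,F_Z(x)))$ is a candidate. If it is assigned to block $i$, then $F_i(x)\ge F_i(x)+1$, a contradiction. So (\ref{bound}) applies with $\gamma=a+1$, which proves the statement on success.

The candidate $u$ in step~3 exists because $F_i(x)>f_i(x)\ge-\Phi$. By integrality, block $i$ accepts $u$. Candidates outside $W$ are assigned only to blocks that reject them, so $u\in W$.

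Consequently, if the given instance lies in $\cH_a$, it stays in $\cH$ throughout. Failure in step~1 therefore implies $\OPT\le g(a)$. Failure in step~4 implies $\OPT\le a\le g(a)$.

Each completed round multiplies $|\cS(\cH,W)|$ by at most $1-1/Z$. By (\ref{count}), this family is empty after $Z\ell D+1$ rounds. A round uses two iterations.
\end{proof}

Now bisect on $a$. Start from $a^-=-Z\Phi-1$ and $a^+=Z\Phi+1$. The constant prices $-\Phi$ certify the bound $a^-+1$. Run Algorithm~\ref{alg:level} at the rounded midpoint. Replace $a^-$ by the midpoint on success, and replace $a^+$ on failure.

After at most $\ell$ runs we have $a^+=a^-+1$, together with a Lagrangian bound $L\ge a^+$. If $a^+=Z\Phi+1$, this proves infeasibility. Otherwise level $a^+$ failed, so $\OPT\le g(a^+)\le g(L)$. This proves part~1.

\subsection{The lower bound}

We use the following result on set disjointness.

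\begin{lemma}[\cite{Gro,Jay}]\label{lem:disj}
Suppose $Z$ players hold subsets of a $D$-element set. It is promised that the subsets are either pairwise disjoint or have an element common to all. Every randomized blackboard protocol that distinguishes these cases with error at most $1/3$ costs $\Omega(D/Z)$ bits.
\end{lemma}

Assume $D\ge1$, and let $T$ be a set of $D$ candidates shattered by $\cH_a$. For $S\subseteq T$, let $f_i^S$ be the pointwise maximum of all functions in $\cF_i$ that accept every member of $S$. Such functions exist, by shattering with the constant color $i$. Since $\cF_i$ is finite and closed under maximum, $f_i^S$ lies in $\cF_i$ and accepts every member of $S$.

Given sets $S_1,\dots,S_Z\subseteq T$, let player $i$ act as a block with value function $f_i^{S_i}$. Let $L$ be an adequate bound for this instance.
\begin{itemize}
\item If the sets have a common element, then $L\le\OPT\le a$.
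\item If they are pairwise disjoint, choose a coloring that equals $i$ on $S_i$, and let $f\in\cH_a$ realize it. Then $f_i^{S_i}\ge f_i$ for all $i$. Hence $g(L)\ge\OPT>g(a)$, and so $L>a$.
\end{itemize}
Thus $L$ decides disjointness, and Lemma~\ref{lem:disj} gives the bound $\Omega(D/Z)$. The answers in one iteration take at most $Z\ell$ bits, which gives the bound on iterations. \qed

\section{Proof of Theorem~\ref{thm:zero}}

\emph{Lower bound.} Let the pair $i,j$ attain $\kappa$. Form a graph on $[n]$ in which each $Q_s$ is a clique.

Suppose a set $Y$ meets every path from $Q_i$ to $Q_j$. Let $I$ consist of $i$ and of all blocks containing a variable reachable from $Q_i\setminus Y$ while avoiding $Y$. Then $j\notin I$ and $\partial(I)\subseteq Y$, so $|Y|\ge\kappa$. By Menger's theorem there are $\kappa$ vertex-disjoint paths from $Q_i$ to $Q_j$.

Let $C$ be the set of the $2^\kappa$ vectors that are constant on each path and zero elsewhere. Given a coloring of $C$, put $f_s(y)=0$ if $y$ agrees on $Q_s$ with a vector of color $s$, and $f_s(y)=1$ otherwise.

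Suppose $\sum_sf_s(y)=0$. Consecutive variables of a path share a block, so $y$ is constant on each path. Each path meets both $Q_i$ and $Q_j$. Hence the vectors of colors $i$ and $j$ that match $y$ are equal, which is impossible. So $\OPT>0$, and $\cH_0$ shatters $\{(x,0):x\in C\}$.

\emph{Upper bound.} The function $I\mapsto|\partial(I)|$ is symmetric and submodular, so it has a Gomory--Hu tree~\cite{GR}. This is a tree on $[Z]$ in which deleting any edge gives a minimum cut between the ends of that edge. Root the tree, and let $I_s$ be the set of descendants of $s$, including $s$. Then $|\partial(I_s)|\le\kappa$.

Proceed from the leaves to the root. Block $s$ writes the minimum of $\sum_{j\in I_s}f_j$ for each assignment to $\partial(I_s)$. It can compute this table from $f_s$ and the tables of its children. The root obtains $\OPT$. This protocol costs at most $Z2^\kappa\ell$ bits, so Theorem~\ref{thm:main}(2) gives $D=O(Z^2\ell2^\kappa)$. \qed

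\section{Proofs for Sections~\ref{sec:codes} and~\ref{sec:tight}}

\begin{proof}[Proof of Theorem~\ref{thm:codes}]
\emph{Lipschitz class.} Take an optimal code $C$ and a coloring of it. Let $f_i$ be the distance to color class $i$, or the constant $\Phi$ if that class is empty. Then $\OPT>\Delta$. So $\cH_0$ shatters $\{(x,0):x\in C\}$.

Conversely, let $\cH_a$ shatter $T$, and take distinct $(x^1,p^1),\dots,(x^Z,p^Z)\in T$. For each cyclic shift $\pi$ of $[Z]$, some $f\in\cH_a$ satisfies $f_i(x^{\pi(i)})\le p_i^{\pi(i)}$ for all $i$. Hence, for every $y$,
\[
a+\Delta<\sum_if_i(y)\le\sum_ip_i^{\pi(i)}+\sum_j\dist(y,x^j).
\]
The average of $\sum_ip_i^{\pi(i)}$ over the $Z$ shifts is $\frac1Z\sum_j\sum_ip_i^j\le a$. Therefore $\sum_j\dist(y,x^j)>\Delta$. In particular, no point occurs in $Z$ candidates of $T$, and the points that occur form a code. So $|T|\le(Z-1)A_Z(n,\Delta)$.

\emph{Covering class.} Take an optimal family $C$ of $w$-sets and a coloring of it. Put $q_i(y)=0$ if $y$ contains a set of color $i$, and $q_i(y)=\infty$ otherwise. Then $\OPT>\alpha w$. So $\cH_w$ shatters $\{(x,(w,0,\dots,0)):x\in C\}$.

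Conversely, let $\cH_a$ shatter $T$. Each $(x,p)\in T$ is accepted by each block in some instance. Hence $p_1\ge|x|$ and all $p_i\ge0$, which gives $|x|\le a$. Take $Z$ distinct candidates of $T$ whose points have the same size $w$, and let $y$ be the union of these points. For each cyclic shift, monotonicity gives
\[
\alpha a<\sum_if_i(y)\le|y|-w+\sum_ip_i^{\pi(i)}.
\]
Averaging yields $|y|>(\alpha-1)a+w\ge\alpha w$. As before, $T$ has at most $(Z-1)B_Z(n,\alpha)$ candidates for each of the $n+1$ values of $w$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:size}]
Consider a round of Algorithm~\ref{alg:level}. There are at most $Z2^\ell$ pairs $(u,i)$. By Hoeffding's inequality and a union bound, some sample of $O(Z^2\ell)$ members of $\cS(\cH,W)$ estimates the fraction killed by every pair to within $1/(4Z)$.

Assign $u\in W$ to $i$ when $(u,i)$ kills at least a $1/(2Z)$ fraction of the sample. Every $u\in W$ is still assigned, and each assigned pair kills a true fraction of at least $1/(4Z)$. So Lemma~\ref{lem:level} holds with at most $4Z\ell D+1$ rounds.

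Let $e_{v,j}$ be the largest function in $\cF_j$ that accepts $v=(x,p)$. For the Lipschitz class,
\[
e_{v,j}(y)=\min\{\Phi,\ p_j+\dist(y,x)\}.
\]
For the covering class, put $\delta_1=1$ and $\delta_j=0$ for $j>1$. Then $e_{v,j}$ exists exactly when $p_j\ge\delta_j|x|$. It equals $\delta_j|y|+\min\{\Phi-n,\ p_j-\delta_j|x|\}$ for $y\supseteq x$, and $\infty$ elsewhere. Let $e_{*,j}$ be the largest function in $\cF_j$, namely $\Phi$ or $\infty$.

Both classes are also closed under minimum. So the largest function accepting several candidates is the minimum of the corresponding functions $e_{v,j}$.

Let $R_j$ list the candidates chosen for block $j$ in earlier rounds, with $u$ appended to $R_i$. It follows that $(u,i)$ kills a sampled set $T$ exactly when one of these conditions holds:
\begin{itemize}
\item $u\in T$, or $e_{u,i}$ does not exist;
\item there are $y\in\cube$ and $v_j\in R_j\cup T\cup\{*\}$ for $j\in[Z]$, with no member of $T$ used twice, such that $\sum_je_{v_j,j}(y)\le g(a)$.
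\end{itemize}
This is an existential condition. It makes $O(Z)$ selections from lists of length $O(Z\ell(D+1))$ and then applies a test of size $\ell^{O(1)}$. Binary selection variables and the usual linearization of Boolean gates express it with $\ell^{O(1)}(D+1)$ variables and constraints.

Use one such gadget for each sampled set, and require that at least a $1/(2Z)$ fraction of them hold. Exclude $U\setminus W$ by no-good cuts on the binary encoding of $u$. Minimizing the cost of block $i$ minus $p_i+1$ over this system carries out step~3, since the excluded candidates cannot give negative values.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:many}]
Fix $w$ and put $m=\lfloor\alpha w\rfloor$. If $m\ge n$, an admissible family has at most $Z-1$ members. Otherwise, a family is admissible exactly when no $m$-set contains $Z$ of its members. Let $\rho=\binom mw/\binom nw$. Averaging over all $m$-sets bounds the size of the family by $(Z-1)/\rho$.

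Conversely, draw $N=\lfloor2^{-n/Z}/\rho\rfloor$ independent uniform $w$-sets. The probability that some $m$-set contains $Z$ of them is at most $2^n(N\rho)^Z/Z!<1$. Removing repetitions leaves an admissible family of size at least $N/Z$.

By Stirling's formula,
\[
\tfrac1n\log B_Z(n,\alpha)=\max_{0\le\theta\le1/\alpha}\big(H(\theta)-\alpha\theta H(1/\alpha)\big)+o(1).
\]
Put $\beta=2^{-\alpha H(1/\alpha)}=(\alpha-1)^{\alpha-1}/\alpha^\alpha$. The maximum is $\log(1+\beta)$, attained at $\theta=\beta/(1+\beta)<1/\alpha$. Since $Z$ and $\ell$ are $2^{o(n)}$, Theorems~\ref{thm:main} and~\ref{thm:codes} finish the proof.
\end{proof}

\begin{lemma}\label{lem:gv}
$B(n,t)\ge2^{t\lfloor tn/6\rfloor}$.
\end{lemma}

\begin{proof}
Let $w=\lfloor tn/6\rfloor$, which we may assume is positive, and let $s=\lceil tw\rceil$. The fraction of $w$-sets sharing at least $s$ elements with a fixed $w$-set is at most
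\[
\binom ws\Big(\frac wn\Big)^s\le\Big(\frac{ew}{tn}\Big)^s\le2^{-tw}.
\]
A greedy choice gives the required family.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Fix a small $t>0$. For large $n$, Lemma~\ref{lem:gv} gives more than $(Z-1)(N+1)$ sets of a common size $w\ge1$, with pairwise intersections smaller than $tw$.

Tverberg's theorem~\cite{Tv} states that more than $(Z-1)(N+1)$ points in $\mathbb R^N$ can be split into $Z$ classes whose convex hulls have a common point. Apply it to the images under $\phi$. We get disjoint classes $C_1,\dots,C_Z$ and distributions $\mu_i$ on $C_i$ under which $\phi$ has the same mean. Bounding each sub-problem by its $\mu_i$-average cancels the multipliers. Hence $L_\phi\le\sum_i\mathbb E_{\mu_i}f_i$ for every instance.

For covering, use unit costs. Put $q_i(y)=0$ if $y$ contains a member of $C_i$, and $q_i(y)=\infty$ otherwise. Then $L_\phi\le w$ and $\OPT\ge(Z-\binom Z2t)w$.

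For packing, use unit costs, $\mathcal D=\{y:|y|\le w\}$ and $s=w/(Z-1)$. Put $r_i(y)=s$ if $y$ is contained in a member of $C_i$, and $r_i(y)=0$ otherwise. Then $L_\phi\le-(w+Zs)$. A point that earns two or more rewards has size less than $tw$. Any other point has total value at most $w+s=Zs$. So $-(tw+Zs)\le\OPT<0$. The ratio $(w+Zs)/(tw+Zs)$ tends to $2-1/Z$ as $t\to0$.
\end{proof}

\section{Proofs for the two-block problem}

\subsection{Proof of Theorem~\ref{thm:two}}

Every point is near itself, so step~2 terminates. Define
\[
F(x)=\max\big\{h(x),\ \min\{f_1(z):z\in R,\ x\text{ near }z\}\big\}.
\]
If $f_1(x)<\infty$, then $x$ is near some $z\in R$. The first such $z$ was chosen while $x$ was still available, so $f_1(z)\le f_1(x)$. Also $h\le f_1$. Hence $F\le f_1$, and
\[
L=\min_x\big(F(x)+f_2(x)\big)\le\OPT.
\]
If $L=\infty$, the instance is infeasible. Otherwise, replace the infinite values of $F$ by a large constant. The prices $(F,-F)$ with $\gamma=0$ then give a bound (\ref{bound}) of at least $L$.

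\emph{Quality of the bound.} Let $x$ and $z$ attain $L<\infty$ in step~3, so that $L=F(x)+f_2(x)$ and $F(x)=\max\{h(x),f_1(z)\}$.

In the Lipschitz case, $\OPT\le f_1(z)+\Delta+f_2(x)\le L+\Delta$.

In the covering case, $c(x)\le h(x)\le F(x)\le L$. The point $x\cup z$ therefore gives
\[
\OPT\le f_1(z)+f_2(x)+(1-t)c(x)\le(2-t)L.
\]

In the packing case, we have three inequalities:
\begin{align*}
\OPT&\le\min_y\big(f_1(y)-c(y)\big)=h(x)-c(x)\le F(x)-c(x),\\
\OPT&\le-c(x)-r_2(x),\\
\OPT&\le F(x)-t\,c(x)-r_2(x).
\end{align*}
The first uses $r_2\ge0$. The second uses the point $x$ and $r_1\ge0$. The third uses the point $x\cap z$ and monotonicity. Adding them with weights $1-t$, $1-t$ and $1$ gives $(3-2t)\OPT\le(2-t)L$.

\emph{Size of $R$.} In the Lipschitz case, the points of $R$ have pairwise distances greater than $\Delta$. With unit costs, the members of $R$ of size $w$ have pairwise intersections smaller than $tw$. This proves the first two bounds on $|R|$.

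For arbitrary costs, list $R$ as $z^1,\dots,z^N$ in the order found, and assume $N\ge1/t$. Then
\begin{equation}\label{skew}
c(z^b\cap z^a)<t\,c(z^b)\qquad\text{whenever }a<b.
\end{equation}
Call $j\in z^b$ \emph{light for $b$} if it belongs to at most $2tN$ earlier points. Summing (\ref{skew}) over $a<b$ shows that the other elements of $z^b$ have total cost at most $c(z^b)/2$.

Each coordinate is light for at most $2tN+1\le3tN$ indices. So at least $N/2$ indices $b$ have at most $6tn$ light elements. For such an index, let $E_b$ consist of the most expensive $2t$ fraction of its light elements, rounded up. Then $|E_b|\le\lceil12t^2n\rceil$ and $c(E_b)\ge t\,c(z^b)$.

By (\ref{skew}), no earlier point contains $E_b$. The sets $E_b$ are therefore distinct, and $N/2\le\binom n{\le\lceil12t^2n\rceil}$. \qed

\subsection{Proof of Theorem~\ref{thm:twolower}}

The Lipschitz and covering statements follow from Theorems~\ref{thm:main}(2) and~\ref{thm:codes} with $Z=2$ and $\Phi=2n$. Here $\ell=O(n)$. The bound on $B(n,t)$ is Lemma~\ref{lem:gv}.

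For packing, let $C$ be a family of $w$-sets attaining $B(n,t)$. We may take $w\ge1$. Put $I=\lceil tw\rceil-1$ and $s=w-I$, and consider the max-closed class with $\mathcal D=\{y:|y|\le w\}$. Use the candidates $(x,(-s,-w-s))$ for $x\in C$, at level $a=-(w+2s)$.

Given a coloring, put $r_i(y)=s$ if $y$ is contained in a set of color $i$, and $r_i(y)=0$ otherwise. Each block accepts the candidates of its color. Every solution has total value at most $\max\{w+s,I+2s\}=w+s$. Since $I/w<t$,
\[
\frac{w+2s}{w+s}=\frac{3-2I/w}{2-I/w}>\frac{3-2t}{2-t}.
\]
So $\OPT>g(a)$ for the ratio $\frac{3-2t}{2-t}$. Hence $D\ge B(n,t)$, and Theorem~\ref{thm:main}(2) applies. \qed

\subsection{Proof of Theorem~\ref{thm:affine}}

Split the coordinates into $q^2m$ groups of four. Arrange the groups in a $q\times q$ array with $m$ groups in each cell. A group has
\[
\text{type 0: }0000\text{ or }1111,\qquad
\text{type 1: }0011\text{ or }1100,\qquad
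\text{type 2: }0101\text{ or }1010.
\]
Words of different types are at distance $2$.

Let $P_0$ be the set of points all of whose groups have type~0. Let $P_1$ be the set of points whose groups have types 0 and~1, with all but at most $m$ of the type-0 groups lying in one row. Define $P_2$ in the same way with types 0 and~2 and one column.

A point of $P_1$ and a point of $P_2$ both have type~0 in at most $3m$ groups. Their distance is therefore at least $2(q^2m-3m)=\Delta+1$. So the Lipschitz instance $f_i=\dist(\cdot,P_i)$ has $\OPT\ge\Delta+1$.

\begin{lemma}\label{lem:depth}
Let $\psi$ be affine, let $i\in\{1,2\}$, and let $x$ be uniform in $P_0$. Then
\[
\Pr\big[\psi(x)<\min\nolimits_{P_i}\psi\big]\le e^{-m/q}.
\]
\end{lemma}

\begin{proof}
By symmetry, take $i=1$. Subtract a constant so that $\psi$ vanishes at the center of the cube. The two words of each type then make opposite contributions to $\psi$. Hence $-\psi(x)=\sum_jw_j\xi_j$, where $j$ ranges over the groups, $w_j\ge0$, and the $\xi_j$ are independent uniform signs.

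Let $J$ index the $m$ largest weights. Some row carries at least a $1/q$ fraction of the weight outside $J$. On this row and on $J$, choose the type-0 words with contribution $-w_j$. Elsewhere, choose type-1 words with nonpositive contribution. This point lies in $P_1$, so
\[
-\min\nolimits_{P_1}\psi\ge\sum_{j\in J}w_j+\frac1q\sum_{j\notin J}w_j .
\]
The event in the lemma therefore implies
\[
Y:=\sum_{j\in J}w_j(\xi_j-1)+\sum_{j\notin J}w_j(\xi_j-1/q)>0.
\]

If $\min_{j\in J}w_j=0$, this is impossible. Otherwise, scale $\psi$ so that this minimum is $2/q$. For $j\notin J$ we have $w_j\le2/q$, and so
\[
\mathbb E\,e^{w_j(\xi_j-1/q)}\le e^{w_j^2/2-w_j/q}\le1.
\]
For $j\in J$, using $q\ge2$,
\[
\mathbb E\,e^{w_j(\xi_j-1)}\le\frac{1+e^{-4/q}}2=e^{-2/q}\cosh(2/q)\le e^{-1/q}.
\]
Thus $\Pr[Y>0]\le\mathbb E\,e^Y\le e^{-m/q}$.
\end{proof}

For $x\in P_0$, define another instance by $f_i^x=\dist(\cdot,P_i\cup\{x\})$. Its optimal value is $0$. The sets $P_i$ and $P_i\cup\{x\}$ have MIP descriptions with $O(n)$ variables and constraints, and hence so do these distance functions.

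For a price vector $\lambda$, put
\[
\psi_\lambda(z)=\min_{y\in\cube}\big(\dist(y,z)-\iprod\lambda y\big).
\]
This is a sum of functions of single coordinates, so it is affine on the cube. The sub-problem for $f_i$ has value $\min_{P_i}\psi_\lambda$. The one for $f_i^x$ has value $\min_{P_i\cup\{x\}}\psi_\lambda$. When the two values agree, the answer for $f_i$ is also a valid answer for $f_i^x$, because $f_i^x\le f_i$. We let the block return that answer.

Suppose the method solves at most $T$ sub-problems. Run it with the same random bits on $f$ and on $f^x$, where $x$ is uniform in $P_0$. The prices in the first run are independent of $x$. By Lemma~\ref{lem:depth}, the two runs differ with probability at most $Te^{-m/q}$.

On $f$ the method returns $L\ge1$ with probability at least $2/3$. On $f^x$ it does so with probability at most $1/3$. Hence $T\ge\frac13e^{m/q}=\frac13\exp(n/(4q^3))$.

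It remains to bound $A(n,\Delta)$. By~\cite{MRRW}, binary codes of fixed relative distance $\delta\in(0,1/2)$ have rate at most $H\big(\frac12-\sqrt{\delta(1-\delta)}\big)+o(1)$. Here $\delta=(\Delta+1)/n=\frac12-\eta$ with $\eta=3/(2q^2)$, and
\[
\tfrac12-\sqrt{\tfrac14-\eta^2}\le2\eta^2\le5/q^4<\tfrac12 .
\]
Theorem~\ref{thm:two}(1) now gives the stated bound for Algorithm~\ref{alg:two}. \qed

\end{document}
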